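# On the role of bivariate laws in the asymptotic normality of the Nadaraya-Watson estimator on irregular regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Machkouri, Fan and Reding gave dependence conditions under which the Nadaraya-Watson estimator, with iid noise independent of the predictors, is asymptotically normal on arbitrary finite regions $\Lambda_n\subset\mathbb Z^d$ under minimal bandwidth conditions. We study the converse. For ergodic predictors and compactly supported kernels bounded away from zero near the origin, this conclusion holds for all continuous models with bounded conditional $(2+\theta)$-th moments if and only if the bivariate laws of the predictors satisfy two explicit conditions. We then restrict the bandwidth by $b_n=O(\beta(|\Lambda_n|))$ for a regular function $\beta$. Among ergodic fields with bounded joint densities up to order three, the bivariate laws still decide the question exactly when $\inf_t\beta(t^2)/\beta(t)>0$. Otherwise, and also when the regions are restricted to rectangles, no marginal laws of any fixed order decide it.

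*AMS Subject Classifications:* 62G08, 62G20, 60G60, 60F05.

*Key words and phrases:* Nadaraya-Watson estimator, irregular regions, random fields, necessary and sufficient conditions, bivariate laws, counterexamples.

## 1 Introduction

Spatial observations rarely fill a rectangle, so a limit theorem for a regression estimator is most useful when it asks nothing of the observed region. We ask which dependence structures allow such a theorem.

Let $X=(X_i)_{i\in\mathbb Z^d}$ be a strictly stationary $\mathbb R^N$-valued random field whose marginal law $\mu$ has a density $f$. Let $(\eta_i)_{i\in\mathbb Z^d}$ be iid and independent of $X$. A *model* is a relation $Y_i=R(X_i,\eta_i)$, and $r(y)$ and $V(y)$ denote the mean and variance of $R(y,\eta_0)$. Fix $x\in\mathbb R^N$ and a kernel $K$, and put $K_b(y)=K((x-y)/b)$. The estimator of Nadaraya [13] and Watson [17] is
$$r_n(x)=\frac{\sum_{i\in\Lambda_n}Y_iK_{b_n}(X_i)}{\sum_{i\in\Lambda_n}K_{b_n}(X_i)},$$
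replaced by the average of the $Y_i$ when the denominator vanishes.

A *scheme* is a sequence $(\Lambda_n,b_n)$ of finite subsets of $\mathbb Z^d$ and bandwidths satisfying the minimal conditions $b_n\to0$ and $|\Lambda_n|b_n^N\to\infty$. Write $\mu(g)=\int g\,d\mu$, $\bar r_b=\mu(rK_b)/\mu(K_b)$ and $\kappa=\int K^2$. The limit theorem in question is
$$T_n:=\sqrt{|\Lambda_n|b_n^N}\,\big(r_n(x)-\bar r_{b_n}\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\Big(0,\frac{\kappa V(x)}{f(x)}\Big).\tag{1}$$

For mixing fields on rectangles, results of this type are due to Biau and Cadre [1] and Hallin et al. [9]. El Machkouri, Fan and Reding [7], building on [6, 8], obtained (1) along every scheme. They assume smoothness, bounded bivariate densities, and polynomial decay of either the mixing coefficients $\alpha_{1,\infty}$ or the physical dependence measure of Wu [18]. Robinson [14] is closest to our point of view: he allows dependent errors and controls the predictors through the departure of joint densities from products of marginals. All these conditions are sufficient ones.

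Our main contribution is a converse. For ergodic predictors, convergence in law along *every* scheme forces a bound on variances (Theorem 1). For compactly supported kernels this yields a necessary and sufficient condition involving only the laws of the pairs $(X_0,X_j)$ (Theorem 2). We know of no earlier characterization of this kind. It contrasts with ordinary partial sums, for which even $p$-wise independence does not give a central limit theorem (Janson [11], Bradley and Pruss [4]).

The characterization depends on both distinctive features of [7]. It is lost on rectangles, and we determine exactly how much the bandwidth may be restricted before it is lost (Corollary 1 and Theorem 3).

Section 2 contains the main results, and Section 3 applies them to linear and Bernoulli fields. Lemmas are collected in Section 4 and the theorems are proved in Section 5.

## 2 Main results

We write $|i|$ for the maximum norm on $\mathbb Z^d$ and $\mathbb V$ for the variance. A *Bernoulli field* has the form $X_i=G(\varepsilon_{i-s};s\in\mathbb Z^d)$ with $(\varepsilon_i)$ iid. Such a field is ergodic. As in [7], $\alpha_{1,p}(n)$ is the largest strong mixing coefficient between one site and at most $p$ sites at distance at least $n$ from it. We say that $X$ has *bounded densities of order $p$* if the joint densities at $p$ or fewer distinct sites are uniformly bounded. For bounded Borel $g$, define the possibly infinite seminorm
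$$\|g\|_*=\sup_{\Lambda}\Big(\frac1{|\Lambda|}\mathbb V\Big[\sum_{i\in\Lambda}g(X_i)\Big]\Big)^{1/2},$$
where $\Lambda$ ranges over all nonempty finite subsets of $\mathbb Z^d$.

The following assumptions are in force throughout.

**(B1)** $K$ is bounded and integrable, $\int K=1$, and $|K|$ is bounded away from zero near the origin.

**(B2)** $f$ is bounded, continuous at $x$, and $f(x)>0$.

**(B3)** Models are *admissible*: $r$ and $V$ are continuous at $x$, and $\sup_y\mathbb E|R(y,\eta_0)|^{2+\theta}<\infty$ for some $\theta>0$.

If $K$ has compact support, the bounds in (B2) and (B3) are needed only near $x$. The smooth models of assumption (A4) in [7] are then covered. The *Gaussian model* with regression function $r$ is $Y_i=r(X_i)+\eta_i$ with $\eta_i$ standard normal. For $r=0$ we call it the *pure noise model*.

An *envelope* is a nonincreasing function $\beta:[1,\infty)\to(0,1]$ such that $t\beta(t)^N$ is nondecreasing and tends to infinity. A *$\beta$-scheme* is a scheme with $b_n=O(\beta(|\Lambda_n|))$. The envelope is *slow* if
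$$\inf_{t\ge1}\beta(t^2)/\beta(t)>0.$$
The envelope $\beta=1$ imposes no restriction and is slow. Envelopes of order $(\log t)^{-a}$ are slow, and those of order $t^{-a}$, $0<a<1/N$, are not.

Put $g_b=(r-\bar r_b)K_b$, so that $\mu(g_b)=0$, and
$$f_n=\frac1{|\Lambda_n|b_n^N}\sum_{i\in\Lambda_n}K_{b_n}(X_i),\qquad \tilde f_n=\frac1{|\Lambda_n|b_n^N}\sum_{i\in\Lambda_n}K^2_{b_n}(X_i).$$
We consider two properties of a scheme:

**(L)** $f_n\to f(x)$ and $\tilde f_n\to\kappa f(x)$ in probability.

**(S)** $\mathbb V\big[\sum_{i\in\Lambda_n}g_{b_n}(X_i)\big]=o(|\Lambda_n|b_n^N)$.

**Theorem 1** *Fix an admissible model.*

*(i) If (L) and (S) hold along a scheme, so does (1).*

*(ii) Let $X$ be ergodic and $\beta$ slow. If (1) holds along every $\beta$-scheme, so does (S). When $\beta=1$, it follows that $\|g_b\|_*=o(b^{N/2})$ as $b\to0$.*

*(iii) Let $X$ have bounded densities of order 2. If (1) holds along a scheme for the pure noise model, then (L) holds along it.*

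Part (i) is the usual argument of conditioning on the predictors. The substance is in (ii), which deduces a moment bound from convergence in law.

**Corollary 1** *Let $X$ be ergodic with bounded densities of order 3, and let $\beta$ be slow. Let $\mathcal M$ be a class of admissible models containing the pure noise model. Then (1) holds for all models in $\mathcal M$ along all $\beta$-schemes if and only if, along every $\beta$-scheme, $\mathbb V[f_n]+\mathbb V[\tilde f_n]\to0$ and (S) holds for all models in $\mathcal M$. This condition depends only on the bivariate laws of $X$.*

For such fields and compactly supported kernels, taking $\beta=1$ and the smooth models of [7] gives the exact replacement for their dependence assumption (A3). For the class of all admissible models, the criterion becomes explicit and needs no joint densities. Let $B_b$ be the closed ball with centre $x$ and radius $b$.

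**Theorem 2** *Let $X$ be ergodic and let $K$ have compact support. Then (1) holds for every admissible model along every scheme if and only if there are $b_0,C>0$ such that:*

**(C1)** $\mathbb P(X_0\in B_{b_0},X_j\in B_{b_0})\to\mu(B_{b_0})^2$ *as* $|j|\to\infty$;

**(C2)** *for all $b\le b_0$, all finite $\Lambda$, and all Borel $g$ with $|g|\le\mathbb 1_{B_b}$ and $\mu(g)=0$,*
$$\mathbb V\Big[\sum_{i\in\Lambda}g(X_i)\Big]\le C|\Lambda|b^N.$$

*Sufficiency does not require ergodicity. If (C2) fails for all $b_0$ and $C$, then for a residual set of $r\in C_b(\mathbb R^N)$ the Gaussian model violates (1) along some scheme.*

Pairwise independent fields satisfy (C1) and (C2). So do fields with bounded densities of order 2 and $\alpha_{1,1}(n)=O(n^{-2d})$, by the classical estimate $\sum_{j\ne0}\min(b^{2N},|j|^{-2d})=O(b^N)$ (compare [3]). This includes the mixing fields of [7].

The next result shows that slowness is exactly the right condition in Corollary 1, and that irregular regions are indispensable.

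**Theorem 3** *Let $x=0$, let $p\ge3$, and let $\beta$ be an envelope which is not slow. There are two Bernoulli fields $X$ and $X'$ with the same $p$-dimensional laws, standard normal marginals, bounded densities of every order and $\alpha_{1,\infty}(n)\to0$, such that:*

*(i) For $X$ and every admissible model, (1) holds along every $\beta$-scheme and along every scheme of rectangles.*

*(ii) For $X'$ and some Gaussian model with $r\in C_b(\mathbb R^N)$, (1) fails along a scheme of cubes with $b_n=\beta(|\Lambda_n|)$.*

*(iii) If $K$ is even and nonnegative, then for the Gaussian model with $r(y)=\tanh y_1$, (1) fails for $X'$ along some scheme of cubes, and for $X$ along some scheme.*

By (i) and (iii), a smooth model can satisfy (1) on all rectangles, with all minimal bandwidths, and still violate it on irregular regions.

## 3 Illustration

For linear fields with smooth innovations, Theorem 1 gives a condition on the coefficients. Let $\hat a$ denote the Fourier series of $a\in\ell^2(\mathbb Z^d)$.

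**Theorem 4** *Let $N=1$ and $X_i=\sum_sa_s\varepsilon_{i-s}$ with $0\ne a\in\ell^2(\mathbb Z^d)$. Assume that the $\varepsilon_i$ are iid and centered, that $\mathbb E\varepsilon_0^4<\infty$, and that their characteristic function satisfies $|\chi(u)|+|\chi'(u)|=O(|u|^{-5})$.*

*(i) If $\hat a\in L^\infty$, then (1) holds for every admissible model along every scheme.*

*(ii) Suppose $\hat a\notin L^\infty$, $K$ is even, $\int u^2|K|<\infty$ and $\int u^2K\ne0$. Then every admissible model with $r$ differentiable at $x$ and $r'(x)(\log f)''(x)\ne0$ violates (1) along some scheme.*

For Gaussian innovations, $(\log f)''$ never vanishes. Assumption (A3)(ii) of [7] requires at least $\sum|s|^{5d/2}|a_s|<\infty$, whereas (i) allows coefficients that are not summable. For density estimation from causal linear processes and fields, under weaker assumptions on the innovations, see Wu and Mielniczuk [19] and Wang and Woodroofe [16].

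For compactly supported kernels, Theorem 2 shows that differentiability of $r$ is superfluous in the mixing case of [7]. No rate of physical dependence makes it superfluous. Let $X_i^*$ be obtained from $X_i$ by replacing $\varepsilon_0$ with an independent copy.

**Proposition 1** *Let $x=0$ and let $(\gamma_i)_{i\ne0}$ be any positive numbers. There is a Bernoulli field with a smooth compactly supported density $f$, $f(0)>0$, and bounded densities of every order, such that $\|X_i-X_i^*\|\le\gamma_i$ a.s. for all $i\neq0$, while (C2) fails for all $b_0$ and $C$.*

## 4 Preliminary lemmas

The letters $c,C$ denote positive constants that may change from line to line. Put $t_n=|\Lambda_n|$, $h_n=b_n^N$, $Q_m=\{0,\dots,m-1\}^d$, and
$$S_\Lambda(g)=\sum_{i\in\Lambda}\big(g(X_i)-\mu(g)\big),\qquad D_n=(t_nh_n)^{-1/2}S_{\Lambda_n}(g_{b_n}).$$
Thus (S) says that $\mathbb ED_n^2\to0$. By dominated convergence, $\mathbb Ef_n\to f(x)$ and $\mathbb E\tilde f_n\to\kappa f(x)$. Likewise, as $b\to0$,
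$$\bar r_b\to r(x),\qquad \mu(|g_b|)+\mu(g_b^2)+\mu\big(|V-V(x)|K_b^2\big)=o(b^N).\tag{2}$$

**Lemma 1** *Along a scheme satisfying (L), (1) holds if and only if $D_n\to0$ in probability. The same is true for random regions of deterministic cardinality that are independent of $(X,\eta)$.*

*Proof.* On $\{f_n\ne0\}$ we have $T_n=(M_n+D_n)/f_n$, where
$$M_n=(t_nh_n)^{-1/2}\sum_{i\in\Lambda_n}(Y_i-r(X_i))K_{b_n}(X_i).$$
Given $X$ and $\Lambda_n$, the summands are independent and centered. By (2), the conditional variance is $V(x)\tilde f_n+o_{\mathbb P}(1)$, which tends to $\tau^2=\kappa V(x)f(x)$. The sum of the conditional absolute moments of order $2+\theta$ has expectation $O((t_nh_n)^{-\theta/2})$. Lyapunov's theorem gives $\mathbb E[e^{\mathrm iuM_n}|X,\Lambda_n]\to e^{-u^2\tau^2/2}$ in probability. Hence
$$\mathbb Ee^{\mathrm iu(M_n+D_n)}=e^{-u^2\tau^2/2}\,\mathbb Ee^{\mathrm iuD_n}+o(1).$$
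By Slutsky's lemma, (1) holds if and only if $\mathbb Ee^{\mathrm iuD_n}\to1$ for all $u$. □

**Lemma 2** *If the pure noise model satisfies (1) along a scheme, then $\tilde f_n-\kappa f_n^2/f(x)\to0$ in probability.*

*Proof.* Given $X$, the variable $T_n$ is centered normal. Its variance $v_n$ is $\tilde f_n/f_n^2$ if $f_n\ne0$, and $h_n$ otherwise. Since $\mathbb Ee^{\mathrm iuT_n}=\mathbb Ee^{-u^2v_n/2}$, the continuity theorem for Laplace transforms gives $v_n\to\kappa/f(x)$ in probability. In particular $\mathbb P(f_n=0)\to0$. The claim follows because $f_n$ is bounded in $\mathbb L^1$. □

The next lemma makes rare fluctuations visible by repeating a region many times. The use of random translates for this purpose goes back at least to Stein [15].

**Lemma 3** *Let $X$ be ergodic, $\Gamma$ finite, $L\ge1$, and $g$ a bounded vector-valued Borel function. There are random sets $\Lambda^{(m)}$, independent of $(X,\eta)$, each a union of $L$ disjoint translates of $\Gamma$, such that $S_{\Lambda^{(m)}}(g)$ converges in law as $m\to\infty$ to a sum of $L$ independent copies of $S_\Gamma(g)$.*

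*Proof.* Let $J_1,\dots,J_L$ be uniform on $Q_m$, independent of each other and of $(X,\eta)$. By the ergodic theorem,
$$\mathbb E\exp\Big(\mathrm iu\cdot\sum_lS_{\Gamma+J_l}(g)\Big)=\mathbb E\Big[\Big(m^{-d}\sum_{j\in Q_m}e^{\mathrm iu\cdot S_{\Gamma+j}(g)}\Big)^L\Big]\to\big(\mathbb Ee^{\mathrm iu\cdot S_\Gamma(g)}\big)^L.$$
The sets $\Gamma+J_l$ are disjoint with probability tending to one. Condition on this event and take their union. □

**Lemma 4** *Assume (C2) and that $K$ has compact support. Put $u_b=\mathbb 1_{B_b}/\mu(B_b)$ and $\Pi_n=t_n^{-1}\sum_{i\in\Lambda_n}u_{b_0}(X_i)$. Along every scheme,*
$$f_n=f(x)\Pi_n+o_{\mathbb P}(1),\qquad\tilde f_n=\kappa f(x)\Pi_n+o_{\mathbb P}(1).$$

*Proof.* For $b\le b_0$ we have $cb^N\le\mu(B_b)\le Cb^N$. If $b\le b'\le\min(2b,b_0)$, then (C2) gives $\|u_b-u_{b'}\|_*\le Cb^{-N/2}$. Summing over dyadic scales yields $\|u_b-u_{b_0}\|_*\le Cb^{-N/2}$.

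If $g$ is bounded and vanishes outside $B_b$, then (C2) also applies to a multiple of $g-\mu(g)u_b$. Since $|\mu(g)|\le Cb^N\|g\|_\infty$, we get
$$\|g-\mu(g)u_{b_0}\|_*\le Cb^{N/2}\|g\|_\infty.$$
With $g=K_{b_n}$ this gives $\|f_n-\Pi_n\mathbb Ef_n\|_2\le C(t_nh_n)^{-1/2}$. The same holds for $\tilde f_n$, and $\Pi_n$ is uniformly bounded. □

The next two lemmas supply the parameters for Theorem 3.

**Lemma 5** *Let $\beta$ be an envelope which is not slow, $H=\beta^N$ and $0<\rho<1$. There are arbitrarily large $v$ with $H(\rho^2v^2H(v))\le\rho H(v)$.*

*Proof.* Write $v'=\rho^2v^2H(v)$, and suppose that $H(v')>\rho H(v)$ for all $v\ge w_0$. We may assume $\rho^3w_0H(w_0)\ge2$, so that $v'\ge v$ for these $v$. Put $w_{l+1}=w_l'$ and $z_l=\rho^3w_lH(w_l)$. Then $z_{l+1}\ge z_l^2$, so $w_l\ge z_l\ge2^{2^l}$, whereas $H(w_l)\ge\rho^lH(w_0)$.

By monotonicity, $H(v)\ge c(\log v)^{-C}$ for large $v$. Hence eventually $v'\ge v^{3/2}$, and so $H(v^{3/2})>\rho H(v)$. Applying this twice gives $H(v^2)>\rho^2H(v)$ for large $v$. Then $\beta$ is slow, a contradiction. □

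**Lemma 6** *For $0<q\le1$ there are symmetric random variables $A,A'$ in $[-1,1]$ with the same first $p$ moments, such that $\mathbb P(A\ne0)\le C_pq$ and $|A'|\ge\sqrt{q/(p+1)}$ a.s.*

*Proof.* Take the nodes $y_0=0$, $y_1=q/(p+1)$ and $y_l=l/(p+1)$ for $2\le l\le p+1$. The divided difference weights $w_l=\prod_{k\ne l}(y_l-y_k)^{-1}$ alternate in sign and annihilate polynomials of degree at most $p$. Hence the measures $\sum_{l\text{ even}}|w_l|\delta_{y_l}$ and $\sum_{l\text{ odd}}|w_l|\delta_{y_l}$ have the same mass and the same first $p$ moments.

Take their normalizations as the laws of $A^2$ and $A'^2$, and attach independent fair signs. The bound on $\mathbb P(A\neq0)$ follows from $|w_0|\ge1/q$ and $|w_l|\le(p+1)^{p+1}$ for $l\ge2$. □

In the setting of Theorem 4, the density $f_\varepsilon$ of $\varepsilon_0$ is bounded and has two bounded continuous derivatives. The same is therefore true of $f$.

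**Lemma 7** *Let $X$ be as in Theorem 4, and let $g$ be bounded and Lebesgue integrable.*

*(i) If $\hat a\in L^\infty$, then $\|g\|_*\le C(\|g\|_{L^1(\mathbb R)}+\|g\|_{L^2(\mathbb R)})$, with $C$ independent of $g$.*

*(ii) If $\|g\|_*<\infty$ and $\int gf'\ne0$, then $\hat a\in L^\infty$.*

*Proof.* After translating and rescaling the innovations, assume $a_0=1$. Put
$$Z_i=X_i-\varepsilon_i,\qquad\phi(z)=\int g(y)f_\varepsilon(y-z)\,dy,\qquad\Delta_i=g(X_i)-\phi(Z_i).$$
Then $\mathbb E\Delta_0=0$, $\mathbb E\Delta_0^2\le C\|g\|_{L^2}^2$ and $\|\phi'\|_\infty+\|\phi''\|_\infty\le C\|g\|_{L^1}$.

(i) Let $j\ne0$ satisfy $|a_j|,|a_{-j}|\le1/2$, and condition on all innovations except $\varepsilon_0$ and $\varepsilon_j$. The conditional mean of $\Delta_0\Delta_j$ is the integral of a translate of $g\otimes g$ against the signed measure with Fourier transform
$$\big[\chi(u+a_jv)-\chi(u)\chi(a_jv)\big]\big[\chi(v+a_{-j}u)-\chi(v)\chi(a_{-j}u)\big].$$
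By the mean value theorem in $a_j$, the first bracket is $O(|a_jv|)$. It is $O(|a_jv|(1+|u|)^{-5})$ when $|u|\ge|v|$. The second bracket satisfies the symmetric bounds. The product therefore has $L^1(\mathbb R^2)$ norm at most $C|a_ja_{-j}|$, and Fourier inversion gives
$$|\mathbb E\Delta_0\Delta_j|\le C|a_ja_{-j}|\,\|g\|_{L^1}^2.$$
For the finitely many other $j$ use $|\mathbb E\Delta_0\Delta_j|\le\mathbb E\Delta_0^2$. Thus $\sum_j|\mathbb E\Delta_0\Delta_j|\le C(\|g\|_{L^1}^2+\|g\|_{L^2}^2)$.

It remains to treat $F=\sum_{i\in\Lambda}\phi(Z_i)$. Its derivative in $\varepsilon_s$ is $G_s=\sum_{i\in\Lambda\setminus\{s\}}a_{i-s}\phi'(Z_i)$. Its second derivative is bounded by $E_s=\|\phi''\|_\infty\sum_{i\in\Lambda}a_{i-s}^2$. Parseval's identity and Young's inequality give
$$\sum_sG_s^2\le(1+\|\hat a\|_\infty)^2\|\phi'\|_\infty^2|\Lambda|,\qquad\sum_sE_s^2\le\|a\|_{\ell^2}^4\|\phi''\|_\infty^2|\Lambda|.$$
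Let $F_s'$ and $F_s''$ be obtained by replacing $\varepsilon_s$ with two fresh independent copies. These copies are independent of $G_s$, so Taylor expansion at $\varepsilon_s$ gives $\mathbb E(F_s'-F_s'')^2\le C(\mathbb EG_s^2+E_s^2)$. The Efron-Stein inequality [5] now yields
$$\mathbb V[F]\le\tfrac12\sum_s\mathbb E(F_s'-F_s'')^2\le C|\Lambda|\,\|g\|_{L^1}^2.$$

(ii) Put $k_s=\mathbb E[g(X_0)\varepsilon_{-s}]$. For $s\ne0$, expanding $\phi(Z_0)$ in the term $a_s\varepsilon_{-s}$ gives
$$k_s=\mathbb E[\phi(Z_0)\varepsilon_{-s}]=a_s\,\mathbb E\varepsilon_0^2\,\mathbb E\phi'(Z_0)+O(a_s^2).$$
Here $\mathbb E\phi'(Z_0)=-\int gf'\ne0$ and the remainder is summable. So it suffices to show that $\hat k$ is bounded.

A $[0,1]$-valued function on $Q_m$ is an average of indicators of subsets of $Q_m$. Splitting $e^{\mathrm ij\cdot\omega}$ into four such functions and applying Bessel's inequality, we get
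$$\sum_s\Big|\sum_{j\in Q_m}e^{\mathrm ij\cdot\omega}k_{j-s}\Big|^2\le\mathbb E\varepsilon_0^2\,\Big\|\sum_{j\in Q_m}e^{\mathrm ij\cdot\omega}\big(g(X_j)-\mu(g)\big)\Big\|_2^2\le16\,\mathbb E\varepsilon_0^2\,\|g\|_*^2\,m^d.$$
The Fejér means of $|\hat k|^2$ are thus uniformly bounded, and so $\hat k\in L^\infty$. □

## 5 Proofs of Theorems

*Proof of Theorem 1.* Part (i) follows from Lemma 1.

(ii) Suppose that (S) fails along a $\beta$-scheme $(\Gamma_n,b_n)$. Put $m_n=|\Gamma_n|$ and $\xi_n=(m_nh_n)^{-1/2}S_{\Gamma_n}(g_{b_n})$. Passing to a subsequence, assume that $s_n^2:=\mathbb E\xi_n^2\ge s^2>0$ and $m_nh_n\ge1$. Then $|\xi_n|\le C\sqrt{m_n/h_n}\le Cm_n$.

Let $(D_n^*,f_n^*,\tilde f_n^*)$ be the statistics $(D_n,f_n,\tilde f_n)$ computed from the pooled sample of $m_n^2$ independent copies of $(X_i)_{i\in\Gamma_n}$. We have
$$\mathbb ED_n^{*2}=s_n^2,\qquad\mathbb ED_n^{*4}\le3s_n^4+m_n^{-2}\,\mathbb E\xi_n^4\le3s_n^4+Cs_n^2.$$
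By the Paley-Zygmund inequality, $\mathbb P(|D_n^*|>s/2)\ge c$. Also, $f_n^*$ and $\tilde f_n^*$ are averages of $m_n^2$ iid variables that are bounded by $C/h_n$ and bounded in $\mathbb L^1$. Their variances are therefore $O(1/(m_n^2h_n))$, which tends to zero.

Apply Lemma 3 to $(g_{b_n},K_{b_n},K_{b_n}^2)$. It provides random regions $\Lambda_n$ of cardinality $m_n^3$ for which the law of $(D_n,f_n,\tilde f_n)$ is within Prokhorov distance $1/n$ of that of $(D_n^*,f_n^*,\tilde f_n^*)$. Along these regions (L) holds, and $D_n$ does not tend to zero in probability. By Lemma 1, (1) fails along them.

On the other hand, slowness gives $\beta(m_n^3)\ge\beta(m_n^4)\ge c\beta(m_n)$. Hence *any* deterministic regions of cardinality $m_n^3$ form a $\beta$-scheme with $b_n$. By hypothesis, $\mathbb Ee^{\mathrm iuT_n}$ therefore converges to its Gaussian limit uniformly over such regions. Averaging gives (1) along the random regions, a contradiction.

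Finally let $\beta=1$, and suppose that $\|g_{b_n}\|_*^2>s^2h_n$ for some $s>0$ and $b_n\to0$. Choose $\Gamma_n$ with $\mathbb ES_{\Gamma_n}(g_{b_n})^2>s^2|\Gamma_n|h_n$, and apply Lemma 3 with $L\ge n/h_n$. The sums are bounded, so their second moments converge. Some realization $\Lambda_n$ thus has $t_nh_n\ge n$ and $\mathbb ED_n^2>s^2$, contradicting (S).

(iii) Bounded densities of order 2 give $\mathbb Ef_n^2\le C+C/(t_nh_n)$. Let $F$ be a subsequential limit in law of $f_n$. By uniform integrability, $\mathbb EF=f(x)$. By Lemma 2 and Fatou's lemma,
$$\kappa\,\mathbb EF^2/f(x)\le\lim\mathbb E\tilde f_n=\kappa f(x).$$
So $F=f(x)$ a.s., and Lemma 2 gives the convergence of $\tilde f_n$. □

*Proof of Corollary 1.* Expanding the cubes shows that $\mathbb E|f_n|^3$ and $\mathbb E\tilde f_n^3$ are at most $C(1+(t_nh_n)^{-1}+(t_nh_n)^{-2})$. Hence (L) is equivalent to $\mathbb V[f_n]+\mathbb V[\tilde f_n]\to0$. Now apply Theorem 1. □

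*Proof of Theorem 2.* Assume (C1) and (C2). The function $g_b$ is centered and vanishes outside $B_{Cb}$, and $\|g_b\|_\infty\to0$. So (C2) gives (S). By (C1), the covariances of the bounded field $u_{b_0}(X_i)$ tend to zero, so $\Pi_n\to1$ in $\mathbb L^2$. Lemma 4 gives (L), and Theorem 1(i) gives (1).

For the converse, write $g_b^r$ for $g_b$, which is linear in $r$. For large integers $k$ put
$$F_k=\{r\in C_b(\mathbb R^N):\ \|g_b^r\|_*\le kb^{N/2}\text{ for all }b\le1/k\}.$$
These sets are closed, convex and symmetric. By Theorem 1(ii), their union contains every $r$ whose Gaussian model satisfies (1) along all schemes. Suppose that the set of such $r$ is not meagre. By Baire's theorem, this is the case if it is the whole space. Then some $F_k$ has an interior point, and hence contains a ball centered at zero. Thus
$$\|g_b^r\|_*\le Cb^{N/2}\|r\|_\infty\qquad(b\le1/k).\tag{3}$$
Every bounded Borel function is a $\mu$-a.e. limit of continuous functions with the same bound. Dominated convergence, for fixed $\Lambda$ and $b$, extends (3) to bounded Borel $r$.

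By (B1) there is $c_0>0$ with $|K_b|\ge c_0$ on $B_{c_0b}$. Let $|g|\le\mathbb 1_{B_{c_0b}}$ and $\mu(g)=0$. Take $r=g/K_b$ on this ball and $r=0$ elsewhere. Then $\bar r_b=0$ and $g_b^r=g$, so (3) gives (C2) with $b_0=c_0/k$. This also proves the assertion about a residual set.

It remains to obtain (C1). Any regions with $t_n\to\infty$ form a scheme with $h_n=t_n^{-1/2}$. Lemmas 2 and 4 give $\Pi_n-\Pi_n^2\to0$ in probability. Since $\Pi_n$ is bounded with mean one, $\mathbb V[\Pi_n]\to0$.

If (C1) failed, infinitely many of the covariances $\mathrm{Cov}(u_{b_0}(X_0),u_{b_0}(X_j))$ would have the same sign and modulus at least some $c>0$. Taking $n$ such sites as $\Lambda_n$ would give $|\mathrm{Cov}(u_{b_0}(X_0),\Pi_n)|\ge c$, a contradiction. This last step is that of Blum and Hanson [2]. □

*Proof of Theorem 3.* We modulate the predictors by blocks placed according to a hard-core rule of Matérn [12]. Rare blocks whose contributions cancel appear in Herrndorf's counterexample [10] for partial sums. Here they are matched in moments with frequent blocks of small amplitude.

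*Step 1: parameters.* Let $H=\beta^N$ and $\rho_k=16^{-k}$ for $k\ge1$. Choose increasing $v_k\ge1$ satisfying Lemma 5 with $\rho=\rho_k$, and so large that
$$q_k:=\frac1{\rho_kv_kH(v_k)}\le\rho_k.$$
We claim that
$$H(t)\min(q_k^2t,\ q_kv_k)\le1\qquad\text{for all }t\ge1.\tag{4}$$
There are three cases.

- If $t\le v_k$, then $q_k^2tH(t)\le q_k^2v_kH(v_k)=q_k/\rho_k\le1$.
- If $v_k\le t\le\rho_kv_k/q_k$, then $q_k^2tH(t)\le\rho_kq_kv_kH(v_k)=1$.
- If $t\ge\rho_kv_k/q_k=\rho_k^2v_k^2H(v_k)$, then $H(t)\le\rho_kH(v_k)$, so $q_kv_kH(t)\le1$.

*Step 2: construction.* Put $L_k=4\lceil v_k^{1/d}\rceil$. Define $e_k$ on $Q_{L_k}$ as a product of $d$ signs, the $s$-th being $+1$ if $i_s<L_k/2$ and $-1$ otherwise. Set $e_k=0$ outside $Q_{L_k}$.

Independently for each $k$, mark the sites independently with probability $(2L_k)^{-d}$. Retain a marked site if no other marked site lies at distance less than $L_k$. Each site is retained with probability at least $(2L_k)^{-d}/4$, and the cubes $j+Q_{L_k}$ of retained sites are disjoint. Let the $A_j^{(k)}$ be independent of each other and of the marks, distributed as $A$ in Lemma 6 with $q=q_k$. Put
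$$W_i^{(k)}=\sum_{j\text{ retained}}A_j^{(k)}e_k(i-j),\qquad W_i=\sum_{k\ge1}2^{-k}W_i^{(k)}\in[-1,1].$$
Let $f$ be the standard normal density and $\psi(y)=\operatorname{sign}y_1$. Given all these variables, draw the $X_i$ independently with densities $(1+W_i\psi)f$, using one further uniform variable at each site. Define $W'$ and $X'$ in the same way from $A'$.

Both fields are Bernoulli with marginal density $f$. The joint density at $l$ distinct sites is
$$\prod_{s=1}^lf(y^{(s)})\cdot\mathbb E\prod_{s=1}^l\big(1+W_{i_s}\psi(y^{(s)})\big)\le2^l\|f\|_\infty^l.$$
Conditioning on the marks shows that, for $l\le p$, this depends on the amplitudes only through their first $p$ moments. So $X$ and $X'$ have the same $p$-dimensional laws.

The first $k$ layers at a site use only variables at distance less than $2L_k$ from it. Given the layers $l>k$ and the $X_i$ with $|i|\ge4L_k$, the density of $X_0$ is therefore $(1+\psi\sum_{l>k}2^{-l}W_0^{(l)})f$. Hence $\alpha_{1,\infty}(4L_k)\le2^{-k}$, and likewise for $X'$.

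*Step 3: reduction.* Write $W(\Lambda)=\sum_{i\in\Lambda}W_i$. By conditional independence, for bounded $g$,
$$\mathbb E\big(S_\Lambda(g)-\mu(g\psi)W(\Lambda)\big)^2\le|\Lambda|\,\mu(g^2).$$
Each layer is bounded, centered and of finite range, so $W(\Lambda_n)/t_n\to0$ in $\mathbb L^2$. Thus (L) holds along every scheme. By (2),
$$D_n=\lambda(b_n)\sqrt{h_n/t_n}\;W(\Lambda_n)+o_{\mathbb P}(1),\qquad\lambda(b):=b^{-N}\mu(g_b\psi)\xrightarrow[b\to0]{}0.\tag{5}$$
The same statements hold for $X'$. By Lemma 1, it suffices in each case to decide whether $D_n\to0$ in probability.

*Step 4: proof of (i).* Let $|\Lambda|=t$. We have $\mathbb E|W^{(k)}(\Lambda)|\le Cq_kt$. Conditioning on the marks also gives $\mathbb EW^{(k)}(\Lambda)^2\le Cq_kL_k^dt\le Cq_kv_kt$. By (4),
$$\mathbb E|W(\Lambda)|\le C\sum_k2^{-k}\min\big(q_kt,\sqrt{q_kv_kt}\big)\le C\sqrt{t/H(t)}.$$
Along a $\beta$-scheme, $h_n=O(H(t_n))$, so (5) tends to zero in probability.

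Now let $\Lambda$ be a rectangle, and suppose that a cube $j+Q_{L_k}$ contains no corner of $\Lambda$. Then in some coordinate its side is contained in, or disjoint from, the side of $\Lambda$. The product form of $e_k$ gives $\sum_{i\in\Lambda}e_k(i-j)=0$. Consequently $|W^{(k)}(\Lambda)|\le2^dL_k^d$ and $\mathbb P(W^{(k)}(\Lambda)\ne0)\le Cq_k$. As $\sum q_k<\infty$, the family $W(\Lambda)$ is tight over all rectangles, and (5) again tends to zero.

*Step 5: proof of (ii).* Take $\Lambda_k=Q_{L_k/4}$, so that $t_k\ge v_k$. At most one site of $-\Lambda_k$ is retained in layer $k$, so the probability that one is retained is at least $8^{-d}/4$. On this event $W'^{(k)}$ is constant on $\Lambda_k$, with modulus at least $c\sqrt{q_k}$. This layer is symmetric and independent of the others. Since $q_kt_kH(t_k)\ge16^k$, we obtain
$$\mathbb P\Big(\sqrt{H(t_k)/t_k}\;|W'(\Lambda_k)|\ge c2^k\Big)\ge8^{-d-1}.\tag{6}$$
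Let $b_k=\beta(t_k)$, which tends to zero because $\beta$ is not slow. With $\bar\psi_b=\mu(\psi K_b)/\mu(K_b)$, we have
$$\lambda(b)=b^{-N}\mu\big(r(\psi-\bar\psi_b)K_b\big).$$
As a linear functional of $r\in C_b(\mathbb R^N)$, this has norm $b^{-N}\mu(|\psi-\bar\psi_b||K_b|)$. The norm is bounded below for small $b$ by (B1) and (B2), since $|\psi-\bar\psi_b|\ge1$ on one of the half-spaces $\{\pm y_1>0\}$. The Banach-Steinhaus theorem gives an $r$ with $\limsup2^k|\lambda(b_k)|=\infty$. By (5) and (6), $D_k$ does not tend to zero for $X'$.

*Step 6: proof of (iii).* Here $\bar r_b=0$ and $\lambda(b)>0$ for every $b$. Keep the cubes $\Lambda_k$, and let $b_k\to0$ so slowly that $t_kh_k\to\infty$ and $2^k\lambda(b_k)\sqrt{h_k}\to\infty$. Since $H\le1$, (5) and (6) show that $D_k$ does not tend to zero in probability for $X'$. So (1) and (S) fail for $X'$. Property (S) depends only on bivariate laws, so it also fails for $X$. Theorem 1(ii) with $\beta=1$ then gives a scheme along which (1) fails for $X$. □

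*Proof of Theorem 4.* (i) Lemma 7(i) gives $\|K_b\|_*+\|K_b^2\|_*=O(\sqrt b)$ and $\|g_b\|_*=o(\sqrt b)$. Hence (L) and (S) hold along every scheme, and Theorem 1(i) applies.

(ii) Suppose that (1) holds along every scheme. By Theorem 1(ii), $\|g_b\|_*<\infty$ for small $b$. Put $\ell=f'-f'(x)f/f(x)$. This function is Lipschitz, with $\ell(x)=0$ and $\ell'(x)=f(x)(\log f)''(x)$. Also $|r(y)-r(x)|\le C|y-x|$, so $\bar r_b-r(x)=O(b)$. Since $\int g_bf=0$ and $\int uK=0$, dominated convergence gives
$$b^{-3}\int g_bf'=\int\frac{r(x-bu)-\bar r_b}{b}\,\frac{\ell(x-bu)}{b}\,K(u)\,du\to r'(x)\ell'(x)\int u^2K\ne0.$$
Lemma 7(ii) yields $\hat a\in L^\infty$, a contradiction. □

*Proof of Proposition 1.* Let $f$ be a smooth compactly supported density equal to a positive constant on $[-1,1]^N$. For $k\ge1$, cut the cube $I_k=[2^{-k},2^{1-k})^N$ into an even number of parallel slabs of equal width $w_k$, grouped in adjacent pairs. Let $\psi_k$ be alternately $+1$ and $-1$ on these slabs, and zero elsewhere. Then $\mu(\psi_k)=0$.

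Let $\varepsilon_i=(Z_i,\zeta_i)$ be iid with independent components, where $Z_i$ has density $f$ and $\zeta_i$ is standard normal. For integers $L_k$ chosen below, put $s_i^{(k)}=\operatorname{sign}\sum_{|j-i|\le L_k}\zeta_j$. If $Z_i\in I_k$ and $\psi_k(Z_i)\ne s_i^{(k)}$, let $X_i$ be the translate of $Z_i$ into the paired slab. Otherwise let $X_i=Z_i$.

Given $\zeta$, the $X_i$ are independent with densities $(1+\sum_ks_i^{(k)}\psi_k)f\le2f$. So the marginal density is $f$, and the densities of every order are bounded.

For $|j|\le L_k$, the Gaussian sums defining $s_0^{(k)}$ and $s_j^{(k)}$ have correlation at least $2^{-d}$. Hence
$$\mathbb E[\psi_k(X_0)\psi_k(X_j)]\ge\tfrac2\pi\arcsin(2^{-d})\,\mu(I_k)^2.$$
Taking $\Lambda=Q_{L_k}$ gives $\|\psi_k\|_*^2\ge c\mu(I_k)^2L_k^d$. Choose $L_k$ so that the right side is at least one. Since the $I_k$ shrink to the origin, (C2) fails for all $b_0$ and $C$.

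Finally, for $i\ne0$, replacing $\varepsilon_0$ can move $X_i$ only if $Z_i\in I_k$ for some $k$ with $|i|\le L_k$, and then only by $w_k$. It suffices to choose $w_k\le\min_{0<|i|\le L_k}\gamma_i$. □
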